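# THE SHARP NUMBER OF EXCEPTIONAL SHIFTS FOR SPLITTING METHODS WITH TWO POSITIVE SEMI-DEFINITE PARTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Ma proved that the PPS iteration for $Ax=b$, $A=M+N$, converges for every shift $\alpha>0$ if $M$ is positive definite and $N$ is positive semi-definite. We assume only that both parts are positive semi-definite and that $A$ is nonsingular. Let $d$ be the smaller of the nullities of $M+M^*$ and $N+N^*$, and let $e$ be the nullity of $A+A^*$. We prove that the iteration converges either for no shift, or for all shifts with at most $d+\binom{\min\{d,e+1\}}{2}$ exceptions. The first alternative is possible only if $A$ has a purely imaginary eigenvalue. The bound is attained for all $0\le e\le d$, and the case $d=0$ is the theorem of Huang and Ma. The squares of the exceptional shifts are the positive roots of an explicit polynomial, which also controls the spectral radius on compact intervals of shifts. If $A$ is positive definite, at most $d$ shifts are exceptional, and none exceeds a sharp explicit threshold. The dichotomy and the bound extend to consistent singular systems.

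**Key words:** Linear systems, Splitting method, Positive semi-definite matrix, Exceptional shift, Polynomial matrix, Convergence analysis.

## 1. Introduction

We consider the iterative solution of

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n, \tag{1.1}$$

where $A$ need not be Hermitian.

For a square matrix $P$, put $H(P)=\frac12(P+P^*)$ and $K(P)=\frac12(P-P^*)$. We say that $P$ is positive definite, or positive semi-definite, when the Hermitian matrix $H(P)$ has that property. A splitting $A=M+N$ into two positive semi-definite parts is called a *semi-definite splitting*. With such a splitting we associate the integers

$$d=\min\{\dim\ker H(M),\ \dim\ker H(N)\},\qquad e=\dim\ker H(A). \tag{1.2}$$

Since $\ker H(A)=\ker H(M)\cap\ker H(N)$, we have $0\le e\le d$.

Methods that alternate between shifted solves with $M$ and with $N$ go back to Peaceman and Rachford [15]. Bai, Golub and Ng [4] introduced the Hermitian and skew-Hermitian splitting (HSS) method, which was generalized in [3, 5]. Huang and Ma [12, Theorem 2.1] unified these schemes in the positive definite and semi-definite splitting (PPS) method. They proved convergence for every shift $\alpha>0$ when $M$ is positive definite and $N$ is positive semi-definite. Up to the order of the parts, this is the case $d=0$.

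Several results are known for $d>0$. Bai, Golub and Li [2] showed that the HSS method for a positive semi-definite matrix converges for all shifts exactly when $A$ has no eigenvalue on the imaginary axis. Bai [1] treated singular systems. Benzi and Golub [6] and Benzi and Guo [7] proved convergence for all shifts for particular splittings of saddle point matrices. The closest work is that of Masoudi and Salkuyeh [14], who allow any semi-definite splitting of a nonsingular matrix and a Hermitian positive definite shift matrix. They give sufficient conditions for convergence and also a necessary and sufficient one [14, Theorem 3.2]. The latter is a condition on the eigenvectors of the iteration, so it concerns one shift at a time.

When $d>0$, convergence can depend on the shift, even if $A$ is positive definite (Example 4.1). Averaging the iteration with the identity is a well-known remedy, see e.g. [6], but it changes the method. In this paper we keep the method and determine the set of shifts for which it fails. We show that this set is either all of $(0,\infty)$ or has at most

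$$\nu(d,e)=d+\binom{\min\{d,\,e+1\}}{2} \tag{1.3}$$

elements, and that the bound is attained for every pair $0\le e\le d$. If $A$ is nonsingular and has no purely imaginary eigenvalue, the set is finite for every semi-definite splitting. To our knowledge, neither the dichotomy nor the bound has appeared before.

The proof combines the contraction property of the Cayley transform, known as Kellogg's lemma [13], with the observability test of Hautus [10] and row-reduced bases of polynomial modules as in Forney [8]. The main step shows that the degrees in such a basis have no gaps. A similar property is familiar from the numerical character of plane point sets [9]. For $e\ge d-1$, the bound (1.3) equals $\binom{d+1}2$, the generic number of eigenvalues of a $(d+1)\times d$ pencil in two parameters [16]. Apart from standard linear algebra, the only result used without proof is Wielandt's inequality, stated in Section 3.

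We write $\|\cdot\|$ for the Euclidean vector norm and the spectral matrix norm, $\rho(P)$ for the spectral radius, $I$ for the identity matrix, and $i=\sqrt{-1}$. A number of modulus one is called unimodular. The ring of complex polynomials in $z$ is $\mathbb C[z]$, and the degree of a polynomial row or matrix is the largest degree of its entries.

Section 2 contains the convergence theorem for nonsingular systems. Section 3 treats positive definite systems and singular systems. Section 4 gives exact examples which show that the bounds are attained.

## 2. The PPS Method with Two Semi-definite Parts

Let $A=M+N$ be a semi-definite splitting and let $\alpha>0$. The PPS iteration is

$$\begin{cases}(\alpha I+M)x^{(k+\frac12)}=(\alpha I-N)x^{(k)}+b,\\[2pt] (\alpha I+N)x^{(k+1)}=(\alpha I-M)x^{(k+\frac12)}+b,\end{cases} \tag{2.1}$$

and its iteration matrix is

$$S(\alpha)=(\alpha I+N)^{-1}(\alpha I-M)(\alpha I+M)^{-1}(\alpha I-N). \tag{2.2}$$

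We call $\alpha>0$ *exceptional* if $S(\alpha)$ has a unimodular eigenvalue different from $1$. The first two lemmas do not require $A$ to be nonsingular.

**Lemma 2.1.** *For every $\alpha>0$, the powers of $S(\alpha)$ are bounded, and $\ker(I-S(\alpha))=\ker A$. The characteristic polynomial of $S(\alpha)$ does not change when $M$ and $N$ are exchanged. If (1.1) is consistent, then (2.1) converges to a solution from every starting vector if and only if $\alpha$ is not exceptional.*

*Proof.* For any square matrix $P$ and any vector $v$,

$$\|(\alpha I+P)v\|^2-\|(\alpha I-P)v\|^2=4\alpha\,v^*H(P)v. \tag{2.3}$$

If $P$ is positive semi-definite, then $\alpha I+P$ is nonsingular, and (2.3) shows that $V_P=(\alpha I-P)(\alpha I+P)^{-1}$ has norm at most one. The matrix $S(\alpha)$ is similar to $V_MV_N$, which has bounded powers and the same characteristic polynomial as $V_NV_M$. Moreover,

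$$S(\alpha)=(\alpha^2I+MN+\alpha A)^{-1}(\alpha^2I+MN-\alpha A), \tag{2.4}$$

which gives $\ker(I-S(\alpha))=\ker A$.

Every solution of (1.1) is a fixed point of (2.1), and each step multiplies the error by $S(\alpha)$. Since the powers are bounded, all unimodular eigenvalues are semisimple. Hence the powers converge exactly when $\alpha$ is not exceptional, and their limit is then a projection onto $\ker A$. $\square$

In particular, for nonsingular $A$ we have $\rho(S(\alpha))=1$ at exceptional shifts and $\rho(S(\alpha))<1$ at all others. The next lemma describes the unimodular eigenvalues. Its last assertion is a criterion of the same kind as [14, Theorem 3.2], written in a form that is polynomial in $\alpha^2$.

**Lemma 2.2.** *Let $\alpha>0$ and $x\ne0$. Then $S(\alpha)x=\lambda x$ for some $\lambda\neq1$ if and only if*

$$(\alpha^2I+MN)x=\tau Ax \tag{2.5}$$

*for some $\tau\in\mathbb C$. In that case $\tau\ne-\alpha$ and $\lambda=(\tau-\alpha)/(\tau+\alpha)$. With $y=(N-\tau I)x$, we have*

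$$(1-|\lambda|^2)\,\|(\alpha I+N)x\|^2=4\alpha\left(x^*H(N)x+\frac{y^*H(M)y}{|\tau+\alpha|^2}\right). \tag{2.6}$$

*Consequently, $\alpha$ is exceptional if and only if there are $\tau\in\mathbb C$ and $x\neq0$ such that*

$$y=(N-\tau I)x,\qquad (M-\tau I)y=(\tau^2-\alpha^2)x,\qquad H(N)x=0,\qquad H(M)y=0. \tag{2.7}$$

*Any such $\tau$ lies on the imaginary axis.*

*Proof.* By (2.4), the equation $S(\alpha)x=\lambda x$ is equivalent to

$$(1-\lambda)(\alpha^2I+MN)x=(1+\lambda)\alpha Ax.$$

For $\lambda\ne1$ this is (2.5) with $\tau=\alpha(1+\lambda)/(1-\lambda)$. Conversely, (2.5) cannot hold with $\tau=-\alpha$, because $(\alpha I+M)(\alpha I+N)$ is nonsingular. This proves the first assertion.

Put $w=(\alpha I+M)^{-1}(\alpha I-N)x$. Then

$$(\alpha I+M)w=(\alpha I-N)x,\qquad (\alpha I-M)w=\lambda(\alpha I+N)x.$$

Adding these equations gives $2\alpha w=-(1-\lambda)y$, so $w=-y/(\tau+\alpha)$. Applying (2.3) to the pairs $(N,x)$ and $(M,w)$ and adding the results yields (2.6).

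Thus $|\lambda|=1$ if and only if $H(N)x=H(M)y=0$. The first two equations in (2.7) are a restatement of (2.5). Finally, $|\lambda|=1$ means that $\operatorname{Re}\tau=0$. $\square$

To count the solutions of (2.7), we use a lemma on polynomial matrices. Let $G(z)\in\mathbb C[z]^{n\times n}$ and $C(z)\in\mathbb C[z]^{l\times n}$, and put

$$\mathcal O(z)=\begin{pmatrix}C(z)\\ C(z)G(z)\\ \vdots\\ C(z)G(z)^{n-1}\end{pmatrix}. \tag{2.8}$$

Let $\mathcal R$ be the module of all combinations of the rows of $\mathcal O$ with coefficients in $\mathbb C[z]$. By the Cayley–Hamilton theorem, $\mathcal R$ is the smallest module that contains the rows of $C$ and satisfies $\mathcal RG\subseteq\mathcal R$. For the same reason, for each $z\in\mathbb C$, the space $\ker\mathcal O(z)$ is the largest $G(z)$-invariant subspace of $\ker C(z)$.

**Lemma 2.3.** *Let $G$ and $C$ have degree at most one. Suppose that $\mathcal R$ contains the rows of a constant matrix of rank $n-d$, and the rows of a matrix $zP_1+P_0$, where $P_0,P_1$ are constant and $\operatorname{rank}P_1=n-e$. Then $\mathcal R$ is generated by the rows of a $k\times n$ polynomial matrix $R$, with $k\le n$, such that*

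1. *some $k\times k$ minor of $R$ is not identically zero;*
2. *the row degrees of $R$ add up to at most $\nu(d,e)$.*

*Proof.* For $j\ge0$, let $L_j\subseteq\mathbb C^{1\times n}$ be the space of the coefficients of $z^j$ in the elements of $\mathcal R$ of degree at most $j$. Multiplication by $z$ shows that $L_0\subseteq L_1\subseteq\cdots$. The hypotheses give

$$\dim L_0\ge n-d,\qquad \dim L_1\ge n-e. \tag{2.9}$$

Choose a basis of $L_0$, extend it to a basis of $L_1$, and continue in this way. Let $k\le n$ be the total number of vectors chosen. For each vector added at stage $j$, choose an element of $\mathcal R$ of degree $j$ that has this vector as its leading coefficient. Call these elements $r_1,\dots,r_k$, and let them be the rows of $R$.

Cancelling leading coefficients and using induction on $j$, we obtain the following property.

$(*)$ Every element of $\mathcal R$ of degree at most $j$ is a $\mathbb C[z]$-combination of those $r_m$ whose degree is at most $j$.

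In particular, the rows of $R$ generate $\mathcal R$. Their leading coefficients form a constant matrix of rank $k$. A nonzero $k\times k$ minor of that matrix is the coefficient of $z^{\sum_m\deg r_m}$ in the corresponding minor of $R$. This proves the first assertion, and it shows that $r_1,\dots,r_k$ are linearly independent over $\mathbb C[z]$.

We next show that the positive degrees have no gaps. Suppose that $j\ge1$ and that no $r_m$ has degree $j$. Let $\mathcal R'$ be the module generated by the $r_m$ of degree less than $j$. By $(*)$, it contains every element of $\mathcal R$ of degree at most $j$. It therefore contains the rows of $C$. It also contains $r_mG$ for each of its generators $r_m$, because $\deg(r_mG)\le j$. Hence $\mathcal R'G\subseteq\mathcal R'$, and the minimality of $\mathcal R$ gives $\mathcal R'=\mathcal R$. By linear independence, no $r_m$ has degree greater than $j$.

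By (2.9), at most $d$ rows have positive degree, and at most $e$ rows have degree at least two. If $d=0$, there is nothing more to prove. Let $d\ge1$. If some row has degree at least two, then another has degree one. So at most $h=\min\{e,d-1\}$ rows have degree at least two. Since there are no gaps, their degrees, in increasing order, are at most $2,3,\dots,h+1$, respectively. Therefore

$$\sum_{m=1}^k\deg r_m\le d+(1+2+\cdots+h)=\nu(d,e).\qquad\square$$

Now let $A$ be nonsingular. By Lemma 2.1, exchanging $M$ and $N$ does not affect the spectrum of $S(\alpha)$, so we may label the parts in such a way that $d=\dim\ker H(N)$. Define

$$G(z)=A^{-1}(zI+MN),\qquad C(z)=\begin{pmatrix}H(N)\\ H(M)\,(N-G(z))\end{pmatrix}. \tag{2.10}$$

Let $\chi(z)$ be the monic greatest common divisor of the $n\times n$ minors of the corresponding matrix (2.8). If all these minors vanish identically, put $\chi\equiv0$.

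**Theorem 2.1.** *Let $A=M+N$ be a semi-definite splitting of a nonsingular matrix, and let $d$, $e$ and $\chi$ be as above.*

1. *For $\alpha>0$, we have $\rho(S(\alpha))<1$ if and only if $\chi(\alpha^2)\ne0$.*
2. *Either $\chi\equiv0$ and every shift is exceptional, or $\deg\chi\le\nu(d,e)$. In the second case, the matrices $S(\alpha)$, $\alpha>0$, have altogether at most $\nu(d,e)$ unimodular eigenvalues, counted with multiplicity. In particular, (2.1) then converges to the solution of (1.1) for all but at most $\nu(d,e)$ shifts.*
3. *If $A$ has no purely imaginary eigenvalue, then $\chi\not\equiv0$.*
4. *For every compact interval $J\subset(0,\infty)$, there is a constant $c=c(M,N,J)>0$ such that*
$$\rho(S(\alpha))\le1-c\,|\chi(\alpha^2)|^2\qquad\text{for all }\alpha\in J.$$

*Proof.* Since $A$ is nonsingular, $1$ is not an eigenvalue of $S(\alpha)$. By Lemma 2.2, the matrices $S(\alpha)$ and $G(\alpha^2)$ have the same eigenvectors. If $G(\alpha^2)x=\tau x$ and $y=(N-\tau I)x$, then

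$$C(\alpha^2)x=\begin{pmatrix}H(N)x\\ H(M)y\end{pmatrix}. \tag{2.11}$$

By (2.6), the corresponding eigenvalue of $S(\alpha)$ is unimodular exactly when $C(\alpha^2)x=0$. Thus every eigenvector with a unimodular eigenvalue lies in $\ker\mathcal O(\alpha^2)$. Conversely, if this invariant subspace is nonzero, it contains an eigenvector, and the corresponding eigenvalue of $S(\alpha)$ is unimodular. Since $\ker\mathcal O(\alpha^2)\neq\{0\}$ if and only if $\chi(\alpha^2)=0$, the first assertion follows.

The module $\mathcal R$ contains the rows of $H(N)$, which has rank $n-d$. It also contains the rows of

$$H(N)G(z)-H(M)(N-G(z))=z\,H(A)A^{-1}+H(A)A^{-1}MN-H(M)N,$$

and $H(A)A^{-1}$ has rank $n-e$. So Lemma 2.3 applies. The rows of $R$ and of $\mathcal O$ generate the same module, so

$$\mathcal O=UR,\qquad R=W\mathcal O$$

for some polynomial matrices $U$ and $W$. If $k<n$, then $\chi\equiv0$. If $k=n$, the Cauchy–Binet formula shows that $\chi$ and $\det R$ divide each other. Hence $\chi\not\equiv0$ and $\deg\chi=\deg\det R\le\nu(d,e)$.

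In the latter case, the unimodular eigenvalues of $S(\alpha)$ are semisimple, so their number is at most $\dim\ker\mathcal O(\alpha^2)=\dim\ker R(\alpha^2)$. The determinant of a square polynomial matrix vanishes at a point to an order at least equal to the nullity of the matrix at that point. Summing over $\alpha$ proves the second assertion.

By (2.4),

$$\tfrac\alpha2\,(I-S(\alpha))=\alpha^2(\alpha^2I+MN+\alpha A)^{-1}A\ \longrightarrow\ A\qquad(\alpha\to\infty). \tag{2.12}$$

The eigenvalues of $S(\alpha)$ therefore have the form $1-2(\mu+o(1))/\alpha$, where $\mu$ is an eigenvalue of $A$. Under the hypothesis of the third assertion, all such $\mu$ have positive real part. Then $\rho(S(\alpha))<1$ for large $\alpha$, and so $\chi\not\equiv0$.

The fourth assertion is trivial if $\chi\equiv0$, so assume that $k=n$. Let $\alpha\in J$, and let $x$ be a unit eigenvector of $S(\alpha)$ whose eigenvalue $\lambda$ has modulus $\rho(S(\alpha))$. The number $\tau$ in (2.5) satisfies $|\tau|\le\|G(\alpha^2)\|$, so it is bounded uniformly for $\alpha\in J$. The blocks of $\mathcal O(\alpha^2)x$ are $\tau^jC(\alpha^2)x$, $0\le j<n$. From the identity $(\operatorname{adj}R)\,W\mathcal O=(\det R)I$ we obtain

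$$|\chi(\alpha^2)|\le c_1\|C(\alpha^2)x\|.$$

On the other hand, (2.11) and (2.6) give

$$\|C(\alpha^2)x\|^2\le\|H(A)\|\,\big(x^*H(N)x+y^*H(M)y\big)\le c_2(1-|\lambda|^2).$$

Here the positive constants $c_1$ and $c_2$ depend only on $M$, $N$ and $J$. Since $1-|\lambda|^2\le2(1-|\lambda|)$, the proof is complete. $\square$

If $d=0$, then $A$ is positive definite and $\nu(0,0)=0$. Assertions 2 and 3 then give convergence for every shift, which is [12, Theorem 2.1]. The hypothesis of assertion 3 is the weakest possible condition on $A$ alone, as the next result shows.

**Corollary 2.1.** *For a nonsingular positive semi-definite matrix $A$, the following statements are equivalent.*

1. *$A$ has no purely imaginary eigenvalue.*
2. *Every semi-definite splitting of $A$ has only finitely many exceptional shifts.*
3. *Every semi-definite splitting of $A$ has a shift that is not exceptional.*

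*Proof.* Statement 1 implies statement 2 by Theorem 2.1, and statement 2 implies statement 3. Suppose that $A$ has an eigenvalue $i\mu$ with $\mu$ real, and take $M=N=A/2$. Then $S(\alpha)$ has the unimodular eigenvalue $\big((2\alpha-i\mu)/(2\alpha+i\mu)\big)^2$ for every $\alpha>0$, so statement 3 fails. $\square$

**Remark 2.1.** Corollary 2.1 applies to every saddle point matrix

$$A=\begin{pmatrix}B&E\\-E^*&F\end{pmatrix}$$

with $B$ positive definite, $F$ positive semi-definite and $E$ of full column rank. Indeed, let $Av=i\mu v$ with $\mu$ real and $v=(v_1;v_2)$. Then $v^*H(A)v=0$, so $v_1=0$. The first block row gives $Ev_2=0$, so $v=0$. Thus every semi-definite splitting of such a matrix, whatever its block structure, converges for all but at most $\nu(d,e)$ shifts.

**Remark 2.2.** Let $\Sigma$ be Hermitian positive definite. The iteration with $\alpha\Sigma$ in place of $\alpha I$ is similar to (2.1) for the parts $\Sigma^{-1/2}M\Sigma^{-1/2}$ and $\Sigma^{-1/2}N\Sigma^{-1/2}$, which have the same $d$ and $e$. Hence the dichotomy and the bound $\nu(d,e)$ also hold on each ray $\{\alpha\Sigma:\alpha>0\}$ of shift matrices.

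## 3. Two Typical Classes of Linear Systems

We first return to the setting of [12], where $A$ is positive definite, but we do not require either part to be definite. We use Wielandt's inequality [11, Section 7.4]: if $B$ is Hermitian positive definite with spectral condition number $\kappa$, and if $u^*v=0$, then

$$|u^*Bv|^2\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2(u^*Bu)(v^*Bv). \tag{3.1}$$

**Theorem 3.1.** *Let $A=M+N$ be a semi-definite splitting of a positive definite matrix, and let $\kappa$ be the spectral condition number of $H(A)$. Then $\rho(S(\alpha))<1$ for all $\alpha>0$ with at most $d\le n/2$ exceptions. Every exceptional shift satisfies*

$$\alpha^2\le\frac{\kappa+1}{2\sqrt\kappa}\,\|K(M)\|\,\|K(N)\|. \tag{3.2}$$

*Proof.* Here $e=0$, and $A$ has no eigenvalue on the imaginary axis. Theorem 2.1 gives the bound $\nu(d,0)=d$. The kernels of $H(M)$ and $H(N)$ intersect trivially, so $2d\le n$.

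Let $\alpha$ be exceptional, and take $\tau$, $x$, $y$ as in (2.7). Since $\tau$ lies on the imaginary axis, $\tau^2-\alpha^2\neq0$, and hence $y\ne0$. We have $Nx=K(N)x$ and $My=K(M)y$, so (2.7) gives

$$\big(K(N)x,\ K(M)y\big)=(x,\ y)\begin{pmatrix}\tau&\tau^2-\alpha^2\\1&\tau\end{pmatrix}.$$

The last matrix has determinant $\alpha^2$. Taking Gram determinants of the two sides, we obtain

$$\alpha^4\big(\|x\|^2\|y\|^2-|x^*y|^2\big)\le\|K(N)x\|^2\,\|K(M)y\|^2. \tag{3.3}$$

Next, $x^*H(A)y=x^*H(M)y+x^*H(N)y=0$. Apply (3.1) with $B=H(A)^{-1}$, $u=H(A)^{1/2}x$ and $v=H(A)^{1/2}y$. This yields

$$\|x\|^2\|y\|^2-|x^*y|^2\ge\frac{4\kappa}{(\kappa+1)^2}\,\|x\|^2\|y\|^2.$$

Together with (3.3), this proves (3.2). $\square$

**Remark 3.1.** Under the hypotheses of Theorem 3.1, any $d+1$ distinct shifts include one for which the iteration converges. If one of the two parts is Hermitian, the right-hand side of (3.2) is zero, and the iteration converges for every shift.

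We now allow $A$ to be singular. The matrix $G$ in (2.10) is no longer defined, so we exchange the roles of $\alpha^2$ and $\tau$.

**Theorem 3.2.** *Let $A=M+N$ be any semi-definite splitting.*

1. *Either every shift is exceptional, or at most $\nu(d,e)$ shifts are.*
2. *The second alternative holds if $A$ has no nonzero purely imaginary eigenvalue.*

*In the second alternative, for all but at most $\nu(d,e)$ shifts, (2.1) converges to a solution of every consistent system (1.1) from every starting vector.*

*Proof.* Label the parts so that $d=\dim\ker H(N)$, and in place of (2.10) put

$$G(\tau)=\tau A-MN,\qquad C(\tau)=\begin{pmatrix}H(N)\\ H(M)(N-\tau I)\end{pmatrix}.$$

The module $\mathcal R$ contains the rows of $H(N)$ and of $\tau H(A)-H(M)N$. So Lemma 2.3 provides a $k\times n$ matrix $R(\tau)$, and $\ker R(\tau)=\ker\mathcal O(\tau)$ for every $\tau$. Let $p_\tau(s)$ be the characteristic polynomial of $G(\tau)$ restricted to this subspace. By Lemma 2.2,

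$$\alpha\text{ is exceptional}\iff p_\tau(\alpha^2)=0\ \text{ for some }\tau\in\mathbb C. \tag{3.4}$$

Since $\mathcal RG\subseteq\mathcal R$, there is a $k\times k$ polynomial matrix $\widetilde G$ with $RG=\widetilde GR$. Let $q_\tau(s)$ be the characteristic polynomial of the map induced by $\widetilde G(\tau)$ on $\mathbb C^k/\operatorname{range}R(\tau)$. Characteristic polynomials on the zero space are taken to be $1$. The map induced by $G(\tau)$ on $\mathbb C^n/\ker R(\tau)$ is similar to the restriction of $\widetilde G(\tau)$ to $\operatorname{range}R(\tau)$. Therefore

$$\det(sI-G(\tau))\,q_\tau(s)=p_\tau(s)\,\det(sI-\widetilde G(\tau)). \tag{3.5}$$

A nonzero $k\times k$ minor of $R$ has degree at most $\nu(d,e)$, and it vanishes at $\tau$ to order at least $k-\operatorname{rank}R(\tau)=\deg q_\tau$. Hence

$$\sum_{\tau\in\mathbb C}\deg q_\tau\le\nu(d,e). \tag{3.6}$$

Divide $\det(sI-G(\tau))$ by $\det(sI-\widetilde G(\tau))$, which is monic in $s$, in the ring $\mathbb C[\tau][s]$. Call the quotient $f(\tau,s)$. By (3.5) and (3.6), the remainder vanishes for all but finitely many $\tau$, so it vanishes identically. Thus

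$$p_\tau(s)=f(\tau,s)\,q_\tau(s)\qquad\text{for every }\tau\in\mathbb C.$$

Suppose first that $f$ does not depend on $\tau$. Then $f$ has no positive root $\alpha^2$. Otherwise (2.5) would have a nonzero solution for every $\tau$, including $\tau=-\alpha$, contrary to Lemma 2.2. By (3.4), the square of each exceptional shift is a root of some $q_\tau$. So (3.6) bounds the number of exceptional shifts.

Suppose next that $f$ depends on $\tau$. Then $f(\cdot,\alpha^2)$ is nonconstant, and so has a root, for all but finitely many $\alpha>0$. All these shifts are exceptional. By Lemma 2.1, the eigenvalue $1$ of $S(\alpha)$ has algebraic multiplicity $\dim\ker A$ for every $\alpha>0$. Hence

$$\frac{\det(\lambda I-S(\alpha))}{(\lambda-1)^{\dim\ker A}}$$

is a monic polynomial in $\lambda$ that depends continuously on $\alpha$ and never vanishes at $\lambda=1$. It has a unimodular root exactly when $\alpha$ is exceptional. The exceptional set is therefore closed in $(0,\infty)$, and so it equals $(0,\infty)$. This proves assertion 1.

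If $Av=0$, then $v^*H(A)v=0$, so $H(A)v=0$ and $A^*v=0$. Hence the eigenvalue $0$ of $A$ has algebraic multiplicity $\dim\ker A$. By (2.12), the eigenvalues of $S(\alpha)$ other than $1$ have the form $1-2(\mu+o(1))/\alpha$ as $\alpha\to\infty$, where $\mu$ is a nonzero eigenvalue of $A$. Under the hypothesis of assertion 2, they lie inside the unit circle for large $\alpha$. This proves assertion 2. The final statement follows from Lemma 2.1. $\square$

## 4. Examples

The following examples are verified exactly by means of Lemma 2.2.

**Example 4.1.** For $a>0$, let

$$M=\begin{pmatrix}1&a\\-a&0\end{pmatrix},\qquad N=\begin{pmatrix}0&a\\-a&1\end{pmatrix}.$$

Then $H(A)=I$, $d=1$ and $e=0$. With $\delta=\alpha^2-a^2$, we find

$$\det(\alpha^2I+MN-\tau A)=(1+4a^2)\tau^2-(4a^2+2\delta)\tau+\delta^2.$$

For $\alpha=a$, one root is $\tau=0$, so $S(a)$ has the eigenvalue $-1$. By Theorem 2.1, $\chi(z)=z-a^2$, and $a$ is the only exceptional shift. Thus the definiteness of $M$ cannot simply be dropped from [12, Theorem 2.1], even when $A$ is positive definite.

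As $\alpha\to a$, the small root is asymptotic to $\delta^2/(4a^2)$, and the other root tends to a positive number. Consequently,

$$1-\rho(S(\alpha))\sim\frac{|\chi(\alpha^2)|^2}{2a^3},$$

so the exponent $2$ in assertion 4 of Theorem 2.1 cannot be lowered. Direct sums of these blocks show that any set of $d$ positive numbers is the exceptional set of a real splitting with $n=2d$ and $H(A)=I$.

**Example 4.2.** Let $r\ge1$, and let $a_1,\dots,a_{r+1}$ be distinct primes. Put $D=\operatorname{diag}(a_1,\dots,a_{r+1})$ and $\mathbf 1=(1,\dots,1)^T$, and define

$$B_\pm=\begin{pmatrix}D&\pm2D\\ \pm2D&D\end{pmatrix},\qquad g=\begin{pmatrix}4D\mathbf 1\\-5D\mathbf 1\end{pmatrix}.$$

Let $\Pi$ be the orthogonal projector whose kernel is $\{(\xi;0):\mathbf 1^T\xi=0\}$. For $\varepsilon\in\{0,1\}$, set

$$M=\varepsilon gg^T+iB_-,\qquad N=\Pi+iB_+.$$

Both parts are positive semi-definite, and $d=\dim\ker H(N)=r$. For $\varepsilon=0$ we have $e=r$. For $\varepsilon=1$, the kernel of $H(A)$ is cut out by the additional independent condition $\mathbf 1^TD\xi=0$, so $e=r-1$.

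The matrix $A$ has no eigenvalue on the imaginary axis. Indeed, a corresponding eigenvector would lie in $\ker H(A)$ and would be an eigenvector of $K(A)=2i\operatorname{diag}(D,D)$. It would thus have the form $(\xi;0)$, where $\mathbf 1^T\xi=0$ and $\xi$ has exactly one nonzero entry. This is impossible.

In (2.7), write $\tau=-it$ with $t$ real, and $x=(\xi;0)$ with $\mathbf 1^T\xi=0$. Then $y=i(B_++tI)x$. We have

$$B_-+B_+=2\operatorname{diag}(D,D),\qquad B_-B_+=-3\operatorname{diag}(D^2,D^2).$$

Hence, provided that $H(M)y=0$, the second equation in (2.7) is equivalent to

$$(2tD-3D^2)\xi=\alpha^2\xi. \tag{4.1}$$

Conversely, (4.1) implies $H(M)y=0$, because

$$g^Ty=2i\,\mathbf 1^T(2tD-3D^2)\xi=2i\alpha^2\,\mathbf 1^T\xi=0.$$

A nonzero solution of (4.1) with $\mathbf 1^T\xi=0$ exists if and only if

$$\alpha^2=2ta_j-3a_j^2=2ta_l-3a_l^2\qquad\text{for some }j\ne l.$$

This means that $t=\frac32(a_j+a_l)$ and $\alpha^2=3a_ja_l$. The exceptional shifts are therefore exactly the $\binom{r+1}2$ distinct numbers $\sqrt{3a_ja_l}$, $j<l$. For instance, the primes $2,3,5$ give a system of order six with $d=2$ and exceptional shifts $\sqrt{18}$, $\sqrt{30}$ and $\sqrt{45}$.

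These two examples show that (1.3) cannot be improved.

**Theorem 4.1.** *For all integers $0\le e\le d$, there is a semi-definite splitting with these values of $d$ and $e$ that has exactly $\nu(d,e)$ exceptional shifts. Its matrix $A$ can be chosen to have no eigenvalue on the imaginary axis.*

*Proof.* For $d=0$, take $M=I$ and $N=0$. For $d\ge1$, put $r=\min\{d,e+1\}$. Take the splitting of Example 4.2, with $\varepsilon=1$ if $e<d$ and with $\varepsilon=0$ if $e=d$. Form its direct sum with $d-r$ blocks from Example 4.1, whose parameters are distinct and differ from all the numbers $\sqrt{3a_ja_l}$.

Each added block raises the nullities of $H(M)$ and $H(N)$ by one and leaves that of $H(A)$ unchanged. The sum therefore has the prescribed values of $d$ and $e$, and no block of $A$ has an eigenvalue on the imaginary axis. The number of exceptional shifts is

$$\binom{r+1}2+d-r=d+\binom r2=\nu(d,e).\qquad\square$$

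**Example 4.3.** The threshold (3.2) is attained for every $\kappa\ge1$. Choose $\phi\in(0,\pi/4]$ with $\cot^2\phi=\kappa$, and put

$$u=(\cos\phi,\ \sin\phi)^T,\qquad v=(\cos\phi,\ -\sin\phi)^T.$$

Define real numbers $\omega$ and $t$ by $(\omega-t)\cos\phi=(\omega+t)\sin\phi=1/\sqrt2$. Then $\omega v-tu$ and $\omega u-tv$ are unit vectors. So there are real symmetric orthogonal matrices $Q_1$ and $Q_2$ with

$$Q_1v=\omega u-tv,\qquad Q_2u=\omega v-tu.$$

Set $M=I-vv^T+iQ_1$ and $N=I-uu^T+iQ_2$. Then $H(A)=2\operatorname{diag}(\sin^2\phi,\cos^2\phi)$ has condition number $\kappa$, and $\|K(M)\|=\|K(N)\|=1$. The equations (2.7) hold with $\tau=-it$, $x=u$, $y=i\omega v$ and

$$\alpha^2=\omega^2-t^2=\frac1{\sin2\phi}=\frac{\kappa+1}{2\sqrt\kappa}.$$

**Example 4.4.** If $A$ has a purely imaginary eigenvalue, both alternatives of Theorem 2.1 can occur for the same matrix $A$. For real $\gamma$, let

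$$A=\begin{pmatrix}2i&0\\0&1+2i\end{pmatrix},\qquad M=\begin{pmatrix}i&-2i\\-2i&\gamma i\end{pmatrix},\qquad N=A-M.$$

Then $H(M)=0$, and $\ker H(N)$ is spanned by $x=(1,0)^T$. Moreover,

$$(\alpha^2I+MN-\tau A)x=(\alpha^2+3-2i\tau,\ \ 2-2\gamma)^T.$$

By Lemma 2.2, every shift is exceptional if $\gamma=1$, and no shift is exceptional if $\gamma\ne1$.
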